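\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rep}[2]{\langle #1\rangle^{#2}}

\title{Randomized algorithms cannot reach $4/3$\\ for online bin stretching with many bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online bin stretching, the lower bounds published for \textit{randomized algorithms} are $7/6$, $19/16$ and $11/9$, for two, three and four bins. They lie well below the classical deterministic bound of $4/3$. Moreover, a load of $4/3+\epsilon$ is always achieved by the best of a constant number of packings built in parallel. One could therefore hope for a randomized algorithm with stretching factor $4/3$ for any number of bins.

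This paper shows that there is no such algorithm. When the number of bins is large enough, every randomized algorithm has stretching factor at least $4/3+1/6400$ against an oblivious adversary. The main tool is an \textit{early stretching} theorem: an algorithm whose stretching factor is close to $4/3$ can be forced, by a bounded number of items, to load a bin up to almost $4/3$. It then has almost nothing to gain from a lucky guess. We also prove the bound $4/3+1/125$ for mixtures of two deterministic algorithms on many bins, and the bound $4/3-1/(3\lfloor m/2\rfloor+3)$ for all randomized algorithms on any number $m$ of bins.
\end{abstract}

\section{Online bin stretching}

An instance of online bin stretching \cite{AR} is a finite sequence of items that can be packed into $m$ bins of size $1$. An online algorithm also has $m$ bins, which it may overload. It sees the items one at a time and assigns each of them to a bin immediately and for good. Its \textit{pay-off}, which it wants to keep small, is the largest load at the end. The \textit{stretching factor} of the algorithm is the supremum of its pay-off over all instances, or of its expected pay-off if it is randomized. In scheduling terms, this is online makespan minimization on $m$ identical machines when the optimal makespan is announced beforehand.

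For deterministic algorithms, Azar and Regev \cite{AR} proved the lower bound $4/3$ for every $m\geq 2$. Computer searches have raised it for $3\leq m\leq 8$ \cite{GBK,BS,LRCB}, while for $m\geq 9$ the overview in \cite{BLSSS} still lists $4/3$. The stretching factor $3/2$ is achievable for all $m$ \cite{BSSV}, and $139/93<1.495$ is achievable for $m\geq 60000$ \cite{BLSSS}.

For randomized algorithms, the lower bound $7/6$ for two bins appears in \cite{GBK}. Our starting point is the work of Lhomme, Catusse and Brauner \cite{LCB}, who obtained bounds for three and four bins by linear programming. They also studied the class $\mathcal M_2$ of random choices between two deterministic algorithms. In this class they found an algorithm with stretching factor $5/4$ for two bins, so randomization does break the bound $4/3$ when $m=2$.

The aim of this paper is to decide whether it does so for every $m$. The answer is no: with many bins, randomized algorithms stay bounded away from $4/3$, whatever the amount of randomness they use. Table~\ref{tab:bounds} lists the bounds. None of the proofs relies on a computer search.

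\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Algorithms & Number of bins & Lower bound & Reference\\
\hline
Randomized & $m=2,\ 3,\ 4$ & $7/6,\ 19/16,\ 11/9$ & \cite{GBK,LCB}\\
$\mathcal M_2$ & $m=2$ & $29/24$ & \cite{LCB}\\
Deterministic & $m\geq 2$ & $4/3$ & \cite{AR}\\
\hline
Randomized & $m\geq 2$ & $4/3-1/(3\lfloor m/2\rfloor+3)$ & Property~\ref{prop:thirds}\\
Randomized & $m$ large enough & $4/3+1/6400$ & Theorem~\ref{thm:main}\\
$\mathcal M_2$ & $m\geq 10^8$ & $4/3+1/125$ & Theorem~\ref{thm:M2}\\
\hline
\end{tabular}
\caption{Earlier lower bounds on the stretching factor (top) and those proved here (bottom).}
\label{tab:bounds}
\end{table}

Section~\ref{sec:rand} explains why $4/3$ is a barrier for lower bounds on randomized algorithms and fixes the notation. Section~\ref{sec:early} presents the early stretching theorem, which is how we get past this barrier; its proof is completed in Appendix~\ref{app:early}. Section~\ref{sec:bounds} derives the bounds, first for all randomized algorithms and then for the class $\mathcal M_2$.

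\section{Randomized algorithms}\label{sec:rand}

\subsection{Motivation}

The usual way to bound randomized algorithms is to ask them for a guess that is unlikely to be right, and to average over the instances \cite{Yao}. Items of sizes $1/3$, $2/3$ and $1$ are enough to approach $4/3$ in this way. The following property is a sharpened form of an argument of Albers and Hellwig \cite{AH}, who showed that more than $\lfloor m/3\rfloor$ parallel schedules are needed to beat $4/3$.

\begin{property}\label{prop:thirds}
For every $m\geq 2$, every randomized algorithm has stretching factor at least
$$\frac43-\frac{1}{3(\lfloor m/2\rfloor+1)}.$$
\end{property}

\begin{proof}
For $0\leq j\leq\lfloor m/2\rfloor$, instance $j$ consists of $m+j$ items of size $1/3$, then $m-2j$ items of size $2/3$, then $j$ items of size $1$. The total size is $m$, so the pay-off is at least $4/3$ unless every load equals $1$. The only such packing has $m-2j$ bins $\{1/3,2/3\}$, $j$ bins $\{1/3,1/3,1/3\}$ and $j$ bins $\{1\}$. In it, the first $m+j$ items occupy exactly $m-j$ bins. The number of occupied bins never decreases as items arrive, so a deterministic algorithm finds this packing for at most one $j$. Averaging over $j$ gives the bound.
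\end{proof}

For $m=2$ and $m=4$, this gives the values $7/6$ and $11/9$ found by the linear programs of \cite{LCB}.

Above $4/3$, the probability of a right guess can no longer be made to vanish as $m$ grows. Indeed, it is also proved in \cite{AH} that, for every $\epsilon>0$, there is a family of $(1/\epsilon)^{O(\log(1/\epsilon))}$ deterministic algorithms such that on each instance one of them has pay-off at most $4/3+\epsilon$. The size of the family does not depend on $m$.

A deterministic lower bound above $4/3$ does not settle the question either. An algorithm that pays $1.4$ on one instance out of four, and $1.2$ on the others, pays only $1.25$ on average. We will therefore remove the \textit{reward} for a right guess. The pay-off is a maximum, so once some bin has load close to $4/3$, no later success can bring it lower.

\subsection{Notation for the game}

We write $\rep{y}{k}$ for a sequence of $k$ items of size $y$, and $I\oplus J$ for the concatenation of two sequences. The largest load after a deterministic algorithm $A$ has packed $I$ is $f_A(I)$. Since decisions are final,
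\begin{equation}\label{eq:mono}
f_A(I\oplus J)\geq f_A(I).
\end{equation}
A randomized algorithm is a random deterministic algorithm $A$, and its stretching factor is $\sup_I\E(f_A(I))$. Each of our arguments involves only finitely many instances. Hence no question of measurability arises, and algorithms that toss their coins along the way are covered as well \cite{Kuhn}.

The adversary is \textit{oblivious}: the instances it builds may depend on the distribution of $A$, but not on the outcome of its random choices.

\section{Forcing a randomized algorithm to stretch a bin early}\label{sec:early}

Fix $z\in(0,1/6]$ and consider the two complementary sizes
$$b=\frac13+z,\qquad x=\frac23-z.$$
These items confront the algorithm with a choice. Either it creates a load of at least $2x=4/3-2z$ right away, or it uses too many bins, and items of size $1$ then force a load of at least $1+b=4/3+z$.

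\begin{example}
Send two items of size $b$. If the algorithm separates them, then $m-1$ items of size $1$ force the load $1+b$. If it puts them together, send two items of size $x$. Unless some load reaches $2x$, the four items now occupy three bins, although two would suffice. Then $m-2$ items of size $1$ again force a load of at least $1+b$.
\end{example}

In this example, a randomized algorithm avoids both loads with probability $1/2$. To make this probability small, we hide the order of magnitude of the number of items $b$ that will get no partner $x$. Hiding a scale in a geometric range is a familiar device, used for instance in online search \cite{EFKT}.

\begin{definition}[Round]\label{def:round}
Let $K,L\geq1$ be integers with $m\geq 9^LK$, and let $P$ be a sequence of at most $K$ items. Put $N=4K\cdot7^{L-1}$. The \textit{round} with parameters $(z,K,L)$ after $P$ consists of the sequences
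$$Q_d=\rep{b}{N}\oplus\rep{x}{N-2d},\qquad U_d=\rep{1}{m-K-N+d},\qquad\text{for } d\in\{2K\cdot 7^j~|~0\leq j<L\}.$$
A deterministic algorithm $A$ \textit{escapes at $d$} if
$$f_A(P\oplus Q_d)<\frac43-2z\qquad\text{and}\qquad f_A(P\oplus Q_d\oplus U_d)<\frac43+z.$$
\end{definition}

The sequence $P\oplus Q_d\oplus U_d$ is an instance: use $K$ bins for $P$, then $N-2d$ bins $\{b,x\}$, then $d$ bins $\{b,b\}$, and one bin for each item of $U_d$. Since $K+2N\leq 9^LK\leq m$, the sequence $P\oplus Q_d$ has at most $9^LK$ items, and $U_d$ is not empty.

\begin{property}\label{prop:round}
In a round, a deterministic algorithm escapes at no more than one of the $L$ values of $d$.
\end{property}

\begin{proof}
Among the first $N$ items of $Q_d$, let $u$ be the number of those that share a bin with another of these $N$ items. This number does not depend on $d$. Suppose that the algorithm escapes at $d$, and let $B$ be the number of bins that receive an item of $Q_d$.

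The final loads are below $1+b$, and the items of $Q_d$ have size at least $b$. So the items of $U_d$ go to distinct bins, none of which is among these $B$ bins. Hence
$$B\leq K+N-d.$$
After $Q_d$, all loads are below $2x$, and $2x$ is smaller than both $x+2b$ and $4b$. So the $u$ items occupy at least $u/3$ bins, and the $N-2d$ items $x$ go to distinct bins other than these. The remaining $N-u$ items $b$ are also in distinct bins other than these. Hence
$$B\geq\frac u3+N-2d\qquad\text{and}\qquad B\geq\frac u3+N-u.$$
As $K\leq d/2$, we obtain $u/3\leq d+K\leq 3d/2$ and $2u/3\geq d-K\geq d/2$, that is,
$$\frac{2u}{9}\leq d\leq\frac{4u}{3}.$$
The two ends of this interval differ by a factor $6$, whereas distinct values of $d$ differ by a factor of at least $7$.
\end{proof}

One round is not enough for our purpose. An algorithm may create the load $4/3-2z$ with probability $1/3$ and accept the pay-off $4/3+z$ otherwise, which costs exactly $4/3$ on average.

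We therefore play many rounds, with \textit{increasing} values of $z$. Consider an execution that has created the load $4/3-2z'$ in an early round. By \eqref{eq:mono}, it can never be more than $2z'$ below $4/3$. In a later round, where $z$ is much larger than $z'$, it does little to compensate for the executions that pay $4/3+z$. Further executions must then give in, and so on. The following theorem quantifies this.

\begin{theorem}[Early stretching]\label{thm:early}
Let $0<\sigma<1$, let $\eta\geq0$, and let $R\geq1$ be an integer such that
$$\eta+\frac{3}{5R}\leq\frac{\sigma^3}{15}.$$
Let $m\geq 9^{R^2}$, and let $A$ be a randomized algorithm with stretching factor at most $4/3+\eta$. Then there is a fixed sequence $P$ of at most $9^{R^2}$ items such that
$$\E\left(\max\left\{f_A(P),\frac65\right\}\right)\geq\frac43-\frac{3\sigma-\sigma^3}{15}.$$
\end{theorem}

The proof is given in Appendix~\ref{app:early}. The bound on the length of $P$ does not depend on $m$, so almost all the bins are still free for the adversary after $P$.

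\section{Bounds on randomized algorithms for many bins}\label{sec:bounds}

\subsection{Four continuations of a short prefix}\label{sec:four}

We now need continuations on which a deterministic algorithm cannot always stay close to $4/3$. All their sizes are multiples of $1/5$, and we abbreviate $\rep{j/5}{k}$ as $[j]^k$.

Write $m=n+s$, where $n$ is a multiple of $20$ and $s\geq 0$ is the number of bins set aside for the prefix. Let $T\geq1$ be an integer such that
\begin{equation}\label{eq:large}
n>120s+180T.
\end{equation}
Let $X=[1]^n$ and $Y=X\oplus[2]^{n/2}$. For $1\leq t\leq T$, Table~\ref{tab:four} defines four sequences and packs each of them into exactly $n$ full bins. The only role of $t$ is to make a perfect packing unlikely.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{ll}
\hline
Sequence & Offline packing\\
\hline
$J_1^t=X\oplus[4]^{5t}\oplus[5]^{4n/5-4t}$ & $5t\times\{4,1\}$, \ $(\frac n5-t)\times\{1,1,1,1,1\}$\\
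$J_2^t=X\oplus[4]^{n-5t}\oplus[5]^{4t}$ & $(n-5t)\times\{4,1\}$, \ $t\times\{1,1,1,1,1\}$\\
$J_3^t=Y\oplus[4]^{3n/4-5t}\oplus[5]^{4t}$ & $(\frac{3n}4-5t)\times\{4,1\}$, \ $\frac n4\times\{2,2,1\}$, \ $t\times\{1,1,1,1,1\}$\\
$J_4^t=Y\oplus[3]^{n-5t}\oplus[5]^{3t}$ & $\frac n2\times\{3,2\}$, \ $(\frac n2-5t)\times\{3,1,1\}$, \ $2t\times\{1,1,1,1,1\}$\\
\hline
\end{tabular}
\caption{The four continuations, with sizes in units of $1/5$. Besides the listed bins, each item of size $5$ takes a bin of its own.}
\label{tab:four}
\end{table}

\begin{property}\label{prop:four}
Under condition \eqref{eq:large}, every deterministic algorithm $A$ with $m$ bins satisfies the following.
\begin{enumerate}
\item[(a)] For every $t$, either $f_A(J_2^t)\geq 8/5$, or $f_A(J_k^t)\geq 7/5$ for some $k\in\{1,3,4\}$.
\item[(b)] For every $k$, there are at most $2s+1$ values of $t$ such that $f_A(J_k^t)<6/5$.
\end{enumerate}
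\end{property}

\begin{proof}
In this proof, sizes and loads are measured in units of $1/5$, so they are integers.

\textbf{(a)} As is customary in lower bounds for online bin packing (see \cite{vV}), we sum an inequality that holds for each bin. Suppose that the pay-off is at most $7$ on $J_2^t$ and at most $6$ on the other three sequences. Let $a_j$ and $\ell_j$ be the loads of bin $j$ after $X$ and after $Y$. They have the same parity, and $0\leq a_j\leq\ell_j\leq6$.

In $J_1^t$, the items of size $5$ go to distinct bins with $a_j\leq1$. In $J_2^t$, the $n-t$ items of size at least $4$ go to distinct bins with $a_j\leq3$. Thus
$$\sum_j\ind_{a_j\geq2}\leq\frac n5+s+4t,\qquad\sum_j\ind_{a_j\geq4}\leq s+t.$$
Every $a\in\{0,\dots,6\}$ satisfies $a\leq\ind_{a\text{ odd}}+2\cdot\ind_{a\geq2}+4\cdot\ind_{a\geq4}$. Since $\sum_ja_j=n$, it follows that
\begin{equation}\label{eq:odd}
\sum_j\ind_{\ell_j\text{ odd}}=\sum_j\ind_{a_j\text{ odd}}\geq\frac{3n}5-6s-12t.
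\end{equation}
After $Y$, the sequence $J_3^t$ brings $3n/4-t$ items of size at least $4$, and $J_4^t$ brings $n-2t$ items of size at least $3$. Thus
\begin{equation}\label{eq:room}
\sum_j\ind_{\ell_j\leq2}\geq\frac{3n}4-t,\qquad\sum_j\left\lfloor\frac{6-\ell_j}3\right\rfloor\geq n-2t.
\end{equation}
For $\ell=0,1,\dots,6$, the quantity
$$\ell+\ind_{\ell\text{ odd}}+2\cdot\ind_{\ell\leq2}+2\left\lfloor\frac{6-\ell}3\right\rfloor$$
takes the values $6,6,6,6,4,6,6$. We sum it over the $n+s$ bins, and use $\sum_j\ell_j=2n$ together with \eqref{eq:odd} and \eqref{eq:room}:
$$6(n+s)\geq2n+\left(\frac{3n}5-6s-12t\right)+\left(\frac{3n}2-2t\right)+(2n-4t)=\frac{61n}{10}-6s-18t.$$
This says that $n\leq120s+180t$, which contradicts \eqref{eq:large}.

\textbf{(b)} Let $e$ be the number of bins that are empty after $X$ if $k\leq2$, or after $Y$ if $k\geq3$. It does not depend on $t$. Let $c(t)$ be the number of items of size $5$ in $J_k^t$.

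Suppose that the pay-off on $J_k^t$ is at most $5$. Then the items of size $5$ take $c(t)$ of these $e$ bins. Each of the other $e-c(t)$ bins receives at most one item, of size $3$ or $4$, and so ends at least one unit below $5$. The total free space below level $5$ is $5m-5n=5s$. Therefore $e-5s\leq c(t)\leq e$. The values of $c(t)$ for distinct $t$ differ by at least $3$, so at most $5s/3+1\leq2s+1$ of them lie in this interval.
\end{proof}

These sequences may be sent after any sequence $P$ of at most $s$ items, since $P\oplus J_k^t$ fits into $m$ bins. Given a deterministic algorithm $A$, let $A'$ be the algorithm that starts with empty bins and takes the decisions that $A$ would take after $P$. Then Property~\ref{prop:four} applies to $A'$, and
\begin{equation}\label{eq:after}
f_A(P\oplus J_k^t)\geq\max\{f_A(P),\,f_{A'}(J_k^t)\}.
\end{equation}

\begin{property}\label{prop:average}
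Assume \eqref{eq:large}, and let $P$ be a sequence of at most $s$ items. The stretching factor of any randomized algorithm $A$ is at least
$$\frac25+\frac57\,\E\left(\max\left\{f_A(P),\frac65\right\}\right)-\frac{2s+1}{5T}.$$
\end{property}

\begin{proof}
Draw $t$ uniformly from $\{1,\dots,T\}$. Independently, draw $k=1,2,3,4$ with probabilities $\frac27,\frac17,\frac27,\frac27$. First let $A$ be deterministic, and put
$$\kappa=\max\{f_A(P),6/5\},\qquad F_k^t=\max\{f_A(P\oplus J_k^t),6/5\}\geq\kappa.$$
By \eqref{eq:after} and Property~\ref{prop:four}(a), for each $t$ the mean of $F_k^t$ over $k$ is at least
$$\min\left\{\frac27\cdot\frac75+\frac57\kappa,\ \ \frac17\cdot\frac85+\frac67\kappa\right\}=\frac25+\frac57\kappa,$$
where the equality uses $\kappa\geq6/5$.

By Property~\ref{prop:four}(b), the pay-off $f_A(P\oplus J_k^t)$ differs from $F_k^t$ with probability at most $(2s+1)/T$. The difference is at most $1/5$, because $J_k^t$ contains an item of size $1$. So the mean pay-off of $A$ is at least $\frac25+\frac57\kappa-\frac{2s+1}{5T}$.

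For a randomized algorithm, take the expectation over $A$. On one of the instances $P\oplus J_k^t$, the expected pay-off is at least this mean.
\end{proof}

\subsection{A lower bound above $4/3$}

Figure~\ref{fig:tree} shows how the two constructions are put together. The branches that end with items of size $1$ force the algorithm to stretch a bin during the rounds. The four last branches then charge it for its wrong guesses, while its right guesses are worth little.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1.9cm,y=1.3cm,>=latex]
\node (o) at (0,0) {$\emptyset$};
\node (p1) at (0.9,0) {$P_1$};
\node (p2) at (1.8,0) {$P_2$};
\node (dots) at (2.6,0) {$\cdots$};
\node (pr) at (3.4,0) {$P_R$};
\node (x) at (4.9,0) {$P_R\oplus X$};
\node (y) at (6.7,0) {$P_R\oplus Y$};
\node (i1) at (0.9,-1) {$I_1$};
\node (i2) at (1.8,-1) {$I_2$};
\node (ir) at (3.4,-1) {$I_R$};
\node (j1) at (4.45,-1) {$P_R\oplus J_1^t$};
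\node (j2) at (5.35,-1) {$P_R\oplus J_2^t$};
\node (j3) at (6.25,-1) {$P_R\oplus J_3^t$};
\node (j4) at (7.15,-1) {$P_R\oplus J_4^t$};
\foreach \src/\dst in {o/p1,p1/p2,p2/dots,dots/pr,pr/x,x/y,p1/i1,p2/i2,pr/ir,x/j1,x/j2,y/j3,y/j4}
  \draw[->] (\src) -- (\dst);
\end{tikzpicture}
\caption{The instances used by the adversary; an arrow appends items. The sequence $P_i$ comes from the first $i$ rounds, and $I_i$ completes it with items of size $1$.}
\label{fig:tree}
\end{figure}

\begin{theorem}\label{thm:main}
There is an integer $m_0$ such that, for every $m\geq m_0$, every randomized algorithm for online bin stretching with $m$ bins has stretching factor at least
$$\frac43+\frac1{6400}.$$
\end{theorem}

\begin{proof}
Take $\eta=1/6400=1.5625\cdot10^{-4}$, $\sigma=0.133$ and $R=2\cdot10^6$. Then $\sigma^3=0.002352637$, and
$$\eta+\frac3{5R}=1.5655\cdot10^{-4}<1.568\cdot10^{-4}<\frac{\sigma^3}{15}.$$
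Let $K=9^{R^2}$ and $m_0=10^8K$. Suppose that $m\geq m_0$ and that $A$ has stretching factor at most $4/3+\eta$. Let $P$ be the sequence of at most $K$ items given by Theorem~\ref{thm:early}.

Choose $s\in\{K,\dots,K+19\}$ so that $n=m-s$ is a multiple of $20$, and let $T=10^5(2s+1)$. Condition \eqref{eq:large} holds, since $121s+180T<10^8K\leq m$. By Property~\ref{prop:average}, the stretching factor of $A$ is at least
$$\frac25+\frac57\left(\frac43-\frac{3\sigma-\sigma^3}{15}\right)-2\cdot10^{-6}=\frac43+\frac{2-15\sigma+5\sigma^3}{105}-2\cdot10^{-6}.$$
Here $2-15\sigma+5\sigma^3=0.016763185$. The right-hand side therefore exceeds $4/3+1.576\cdot10^{-4}>4/3+\eta$, a contradiction.
\end{proof}

\begin{remark}
Each leaf of Figure~\ref{fig:tree} contains an item of size $1$, so its optimal makespan is exactly $1$. The bound thus also applies to the competitive ratio of randomized scheduling on identical machines with known optimal makespan.
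\end{remark}

\subsection{A larger bound for the $\mathcal M_2$ class}

When only two deterministic algorithms are mixed, two rounds suffice, and the continuation can be aimed at either algorithm. This gives a larger bound with far fewer bins.

\begin{theorem}\label{thm:M2}
For $m\geq10^8$, every algorithm from $\mathcal M_2$ has stretching factor at least $4/3+1/125\approx1.3413$.
\end{theorem}

\begin{proof}
Let $\eta=1/125$ and suppose that the stretching factor is less than $4/3+\eta$. Choose $s\in\{9^6,\dots,9^6+19\}$ so that $m-s$ is a multiple of $20$. Condition \eqref{eq:large} holds with $T=1$. By \eqref{eq:after} and Property~\ref{prop:four}(a), any sequence of at most $9^6$ items can be continued by some $J_k^1$ on which a deterministic algorithm of our choice pays at least $7/5$.

Play the round $(\eta,1,3)$ after the empty sequence. By Property~\ref{prop:round}, there is a value of $d$ at which neither of the two algorithms escapes. Let $P_1=Q_d$, which has at most $9^3$ items. The two algorithms cannot both pay $4/3+\eta$ or more on $P_1\oplus U_d$. So one of them, say $A_1$, satisfies $f_{A_1}(P_1)\geq4/3-2\eta$. Let $p$ be its probability, and let $q=1-p$ be that of the other algorithm $A_2$.

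\textbf{Case $p\leq 7/10$.} Continue $P_1$ so that $A_2$ pays at least $7/5$. The expected pay-off exceeds $4/3$ by at least
$$\frac q{15}-2p\eta=\frac{25-31p}{375}>\eta,$$
which is a contradiction.

\textbf{Case $p>7/10$.} Let $z$ be the largest number in $(0,1/6]$ such that $qz\leq(1+2p)\eta$. We claim that there is a sequence $P_2$ of at most $9^6$ items such that $A_2$ pays at least $4/3-2z$ on every $P_2\oplus J_k^1$.

If $z=1/6$, then $4/3-2z=1$ and we may take $P_2=P_1$. Otherwise $qz=(1+2p)\eta$. Play the round $(z,9^3,3)$ after $P_1$, choose $d$ at which $A_2$ does not escape, and let $P_2=P_1\oplus Q_d$. If we had $f_{A_2}(P_2)<4/3-2z$, the expected pay-off on $P_2\oplus U_d$ would be at least $4/3+qz-2p\eta=4/3+\eta$. This is excluded, so the claim follows from \eqref{eq:mono}.

Now continue $P_2$ so that $A_1$ pays at least $7/5$. The expected pay-off exceeds $4/3$ by at least
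$$\frac p{15}-2qz\geq\frac p{15}-2(1+2p)\eta=\frac{13p-6}{375}>\eta,$$
which is again a contradiction.
\end{proof}

\section{Conclusion and perspectives}

Randomization beats $4/3$ with two bins, but it cannot even approach $4/3$ with many bins. In particular, drawing one packing at random, from a family of any size, is strictly weaker than keeping the best of a suitable constant number of packings as in \cite{AH}. The proof rests on the fact that a large load is never undone, so that many rounds of bounded size have a cumulative effect on the distribution of the pay-off.

The margin $1/6400$ is small, the value of $m_0$ given by the proof is astronomical, and the optimal randomized stretching factor is not determined here. For large $m$, it lies between $4/3+1/6400$ and $139/93$. What is the smallest number of bins for which it exceeds $4/3$? Is it asymptotically smaller than the deterministic one?

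Theorem~\ref{thm:early} also suggests a variant of the linear programs of \cite{LCB}, in which every pay-off below a given threshold is raised to that threshold. A computer search in such games could find better continuations than those of Section~\ref{sec:four}, and hence a larger margin.

\appendix

\section{Proof of the early stretching theorem}\label{app:early}

This section proves Theorem~\ref{thm:early}.

\textbf{Notations for the proof:}
\begin{itemize}
\item $\alpha=\sigma^3/15$, so the assumption reads $\eta+\frac3{5R}\leq\alpha$.
\item $h=\frac1{15R}$, and $z_i=ih$ for $0\leq i\leq R$. In particular $z_R=1/15$ and $4/3-2z_R=6/5$.
\item $K_i=9^{iR}$ for $0\leq i\leq R$.
\end{itemize}

\textbf{Proof idea:}
Let $Z$ be the first value of $z$ whose round leaves the algorithm with a load of at least $4/3-2z$. Let $D(z)=\E(\min\{Z,z\})$, so that $D'(z)=\mathbb P(Z>z)$. If the adversary stops after round $z$ and sends items of size $1$, the expected pay-off exceeds $4/3$ by at least about
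$$z\,\mathbb P(Z>z)-2\,\E(Z\,\ind_{Z\leq z})=3zD'(z)-2D(z).$$
This is at most $\eta$, so $D(z)$ grows no faster than a multiple of $\eta^{1/3}z^{2/3}$. Constraining a random switching time by one inequality for each stopping point is the approach of the randomized ski rental analysis \cite{KMMO}. The three steps below carry out this argument on the grid $z_0,\dots,z_R$.

\begin{proof}[Proof of Theorem~\ref{thm:early}]\mbox{}

\textbf{1. Construction of the sequence $P$.}

Let $P_0$ be the empty sequence. Suppose that $P_{i-1}$ has been fixed and has at most $K_{i-1}$ items, where $1\leq i\leq R$. Consider the round $(z_i,K_{i-1},R)$ after $P_{i-1}$, which is well defined because $m\geq K_i$.

By Property~\ref{prop:round}, the $R$ events ``$A$ escapes at $d$'' are pairwise disjoint. Fix a value of $d$ for which this event has probability at most $1/R$, and let
$$P_i=P_{i-1}\oplus Q_d,\qquad I_i=P_i\oplus U_d.$$
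Then $P_i$ has at most $K_i$ items, and $I_i$ is an instance that contains an item of size $1$. Both depend only on the distribution of $A$. We take $P=P_R$.

\textbf{2. One inequality for each round.}

Let $\tau$ be the least $i\in\{1,\dots,R\}$ such that $f_A(P_i)\geq4/3-2z_i$, with $\tau=\infty$ if there is none. For $0\leq i\leq R$, put
$$S_i=\mathbb P(\tau>i),\qquad D_i=\E\left(z_{\min\{\tau,i\}}\right).$$
Then $D_0=0$ and $D_i\leq z_i$. Moreover $D_{i+1}=D_i+hS_i$ for $i<R$.

For $1\leq i\leq R$, the pay-off on $I_i$ is bounded as follows.
\begin{itemize}
\item If $\tau\leq i$, it is at least $4/3-2z_\tau$, by \eqref{eq:mono}.
\item If $\tau>i$ and $A$ does not escape at the value of $d$ chosen in round $i$, it is at least $4/3+z_i$.
\item If $\tau>i$ and $A$ does escape, it is at least $1\geq4/3+z_i-2/5$. This case has probability at most $1/R$.
\end{itemize}
The event $\tau\leq i$ contributes $D_i-z_iS_i$ to the expectation that defines $D_i$. Therefore
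$$\eta\geq\E(f_A(I_i))-\frac43\geq z_iS_i-2(D_i-z_iS_i)-\frac2{5R}.$$
So $3z_iS_i\leq2D_i+\eta+\frac2{5R}$, and this also holds for $i=0$. Adding $3hS_i\leq\frac1{5R}$, we get
\begin{equation}\label{eq:ode}
3z_{i+1}S_i\leq2D_i+\alpha\qquad\text{for }0\leq i<R.
\end{equation}

\textbf{3. Solving the inequalities.}

Define
$$\varphi(z)=\begin{cases}z&\text{if }0\leq z\leq\alpha,\\[1mm] \frac32\,\alpha^{1/3}z^{2/3}-\frac\alpha2&\text{if }z\geq\alpha.\end{cases}$$
The two formulas agree at $\alpha$, and $\varphi'(z)=\min\{1,(\alpha/z)^{1/3}\}$ for $z>0$. So $\varphi$ is increasing and concave. For $z\geq\alpha$, it satisfies $3z\varphi'(z)=2\varphi(z)+\alpha$.

We show by induction that $D_i\leq\varphi(z_i)$. This is true for $i=0$; assume it for some $i<R$. If $z_{i+1}\leq\alpha$, then $D_{i+1}\leq z_{i+1}=\varphi(z_{i+1})$. Otherwise, \eqref{eq:ode} and $D_i\leq\varphi(z_{i+1})$ give
$$S_i\leq\frac{2\varphi(z_{i+1})+\alpha}{3z_{i+1}}=\varphi'(z_{i+1}).$$
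By concavity,
$$D_{i+1}=D_i+hS_i\leq\varphi(z_i)+h\varphi'(z_{i+1})\leq\varphi(z_{i+1}),$$
which completes the induction. In particular,
$$2D_R\leq2\varphi(1/15)=\frac{3\sigma-\sigma^3}{15}.$$

Finally, we always have $\max\{f_A(P),6/5\}\geq4/3-2z_{\min\{\tau,R\}}$. This follows from \eqref{eq:mono} if $\tau\leq R$, and from $4/3-2z_R=6/5$ otherwise. Taking expectations,
$$\E\left(\max\left\{f_A(P),\frac65\right\}\right)\geq\frac43-2D_R\geq\frac43-\frac{3\sigma-\sigma^3}{15},$$
as required.
\end{proof}

\end{document}
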